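# Optimal Tests for Jumps in Prices Rounded to a Shrinking Tick

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A diffusion is observed at intervals of length $1/n$, and each observation is rounded to a tick $\alpha_n\to0$. We determine which jumps, added independently of the diffusion, can still be detected. For one jump at a uniform time we find the exact asymptotic power envelope, apart from borderline cases. If $\sqrt{\log n/n}\ll\alpha_n\ll n^{-1/6}$, no test detects a jump of one tick. If $\alpha_n\gg n^{-1/6}$, such a jump is detected with probability tending to one. For $\alpha_n=n^{-a}$ and symmetric Poisson jumps of a common size between $n^{-1/2}$ and one tick, with vanishing quadratic variation, we find the exact exponent of the number of jumps needed. The bounds hold for known constant volatility. Our tests attain them under unknown continuous Itô volatility with leverage.

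**Keywords:** High Frequency Data, Jump, Rounding, Power Envelope, Durations.

## 1. INTRODUCTION

The standard tests for jumps are those of Barndorff-Nielsen and Shephard (2006), Lee and Mykland (2008) and Aït-Sahalia and Jacod (2009). Lee and Ploberger (2009) asked how well any test can do, and found the critical height $\sqrt{\log n/n}$. The sharp constant appears in Lee, Loretan and Ploberger (2013). The 2009 paper sets the goal of an optimal test under market microstructure, and its simulation design mentions a minimum price variation. It also asks about power against many small jumps. Its theorems cover neither question.

Later work on microstructure concerns random noise, either centered (Lee and Mykland 2012; Aït-Sahalia, Jacod and Li 2012; Ma and Feng 2026) or one-sided (Bibinger, Hautsch and Ristig 2024). A rounding error is different, because it is a function of the price. Its effect on volatility estimation is well understood (Delattre and Jacod 1997; Li and Mykland 2007; Rosenbaum 2009), and zero returns are known to distort jump tests (Kolokolov and Renò 2023). We know of no power bound for jump tests under rounding to a shrinking tick.

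We give such bounds for one jump and for many, together with tests that attain them. When the tick is large, the evidence for jumps below one tick lies in the *times* of the price changes. A diffusion that crosses a rounding boundary usually recrosses it soon, while a jump carries the price away from it. This is a statistical counterpart of the theorem of Dvoretzky, Erdős and Kakutani (1961) that Brownian motion has no points of increase. All results are asymptotic and concern rounding without further noise.

## 2. LOCAL POWER BOUNDS

The null hypothesis is

$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad 0\le t\le1, \tag{1}$$

where $\mu$ is locally bounded and $\log\sigma$ is a continuous Itô process with locally bounded coefficients. Both may depend on $W$. The tick $\alpha_n\to0$ is known, and the data are

$$Y_i=\alpha_n\lfloor X_{i/n}/\alpha_n\rfloor,\qquad 0\le i\le n.$$

Under the alternative, an independent jump process is added to (1) before rounding. We treat two alternatives.

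1. **Alternative (S).** There is one jump of height $c_n>0$, at a uniform time $\tau$. Put $u_n=\sqrt{2\log n/n}$. We distinguish three regimes, with $\kappa,\rho\in[0,\infty)$.

| Regime | Tick | Jump | $\pi(\sigma)$ |
|---|---|---|---|
| fine | $\alpha_n/u_n\to0$ | $c_n/u_n\to\kappa$ | $1\{\kappa>\sigma\}$ |
| intermediate | $u_n/\alpha_n\to\rho$, $\ n^{1/6}\alpha_n\to0$ | $c_n/\alpha_n\to\kappa$ | $\min\{1,(\kappa-\lfloor\rho\sigma\rfloor-1)_+\}$ |
| coarse | $n^{1/6}\alpha_n\to\infty$ | $c_n/\alpha_n\to\kappa$ | $\min\{1,\kappa\}$ |

2. **Alternative (P).** The tick is $\alpha_n=n^{-a}$. Jumps arrive at Poisson rate $L=n^\lambda$ and equal $\pm c_n$ with equal probabilities. Here $c_n=\kappa n^{-b}$, $0<a\le b<1/2$ and $0<\kappa<1$. Put

$$\lambda^*=\begin{cases}\max\{2b-\frac a2-\frac14,\ b-a\},& b>a,\\[2pt] (3a-\frac12)_+\,\min\{\frac12,(1-\kappa)^2\},& b=a.\end{cases} \tag{2}$$

We show that $\pi(\sigma)$ is the best power at vanishing size against (S), and that $\lambda^*$ is the detection boundary for (P). Without rounding, each single jump in (P) would be detectable.

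We measure time in sampling intervals. Put $S_t=\sqrt nX_{t/n}$, $B_t=\sqrt nW_{t/n}$ and $\xi_i=B_i-B_{i-1}$, and let

$$A=\sqrt n\alpha_n,\quad J=\sqrt nc_n,\quad M=n/A,\quad G=n/A^3,\quad \varepsilon=L/n,\quad V=\varepsilon J^2 .$$

Under the null, $\varepsilon=V=0$. The *grid* is $A\mathbb Z$, the *cells* are $[jA,(j+1)A)$, and $d(x)$ is the distance from $x$ to the grid. A *spell* is a maximal run of equal observations.

Put $\ell=(\log n)^{2/3}$, so that $\ell^C=o(e^\ell)$ and $e^{C\ell}=n^{o(1)}$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. We write "w.o.p." for "outside an event of negligible probability". The positive constants $c,C,\eta$ may change from line to line.

Let $\phi_t$ be the $N(0,t)$ density. Let $p_t(x,y)$ be the $t$-step density of the standard Gaussian walk killed on leaving its cell. With $h_t(x)=\min\{1,(1+d(x))/\sqrt{t\vee1}\}$, Lemma A.3 gives

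$$p_t(x,y)\ge c\,h_t(x)h_t(y)\phi_t(x-y),\qquad 1\le t\le4A^2, \tag{3}$$

for large $A$ and $x,y$ in the same cell.

**THEOREM 2.1.** *Let $\mu=0$ and let $\sigma$ be a known constant. Consider (S) in one of the three regimes. Assume $\kappa\ne\sigma$ in the fine regime, and that $\rho\sigma$ is not a positive integer in the intermediate regime. Then tests whose size tends to $\gamma$ have power at most $\pi+(1-\pi)\gamma+o(1)$, where $\pi=\pi(\sigma)$.*

*Proof.* Rescale so that $\sigma=1$. Let $P$ be the null law and $Q_i$ the law with the jump in step $i$. For events $E_i$, consider the measure $n^{-1}\sum_iQ_i(\cdot\cap E_i)$ on a $\sigma$-field containing the data. Let $Z$ be its density with respect to $P$. The power of a test $\varphi$ is at most $E_P(\varphi Z)+1-E_PZ$. So it suffices to make $\limsup_n E_P|Z-(1-\pi)|$ arbitrarily small.

In the fine regime only $\kappa<1$ needs proof. Reveal all the $S_i$ and take $E_i=\{S_i-S_{i-1}\le J+\sqrt\ell\}$. Then $Z$ is the average of $n$ independent nonnegative variables, with mean tending to one, each bounded by $n^{\kappa^2+o(1)}$. Hence $Z\to1$ in $L^2$.

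In the other regimes $A\to\infty$. Put $q=\lfloor\rho\rfloor+1$ in the intermediate regime and $q=0$ in the coarse one. Fix a small $\delta>0$. Cut time into blocks of length $m=\lceil A^2/\delta\rceil=o(n)$, and reveal $S$ at their endpoints. Put $t=\lceil\delta^3A^2\rceil$, and let $K_i$ be the signed number of ticks moved in step $i$.

Let $E_i$ be empty unless $[i-1-t,i+t]$ lies in one complete block. Otherwise $E_i$ requires that $0\le K_i\le q$, and that on each of $[i-1-t,i-1]$ and $[i,i+t]$ the walk stays in one cell, at distance at least $\delta A$ from the grid.

For $i$ uniform in a block, $S_{i-1}/A$ is nearly uniform modulo one, whatever the block's starting point. The Gaussian walk moves more than $\delta A$ in $t$ steps with probability $O(\delta)$. So the block average of $Q_i(E_i\mid\text{starting point})$ is $1-\pi$, up to an error that vanishes uniformly as $n\to\infty$ and then $\delta\to0$.

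Fix the data, and integrate out the values of $S$ strictly between times $i-1-t$ and $i+t$. Under $Q_i(\cdot\cap E_i)$ this gives a factor of at most $C_\delta/A$. Whenever this factor is nonzero, (3) bounds the corresponding factor under $P$ from below by

$$c_\delta/A\quad\text{if }K_i=0,\qquad c_\delta A^{-4}\phi_1\big((q-1)A+2\big)\quad\text{if }K_i\ge1 .$$

For the second bound, restrict $S_{i-1}$ and $S_i$ to within distance one of the facing ends of their cells. All other factors are the same under both laws.

For given data, the contributing indices with $K_i\ge1$ are at least $t$ apart. Hence the block average of the densities is at most

$$z_n=C_\delta\Big(1+1\{q\ge1\}\,A\,e^{((q-1)A+2)^2/2}\Big).$$

Now $Z$ is $m/n$ times the sum of these block averages. Subtracting from each its conditional mean given the preceding blocks leaves a martingale with variance at most $mz_n/n$. This is $O(A^2/n)$ if $q=0$, and $O(A^3/n)$ if $q=1$. If $q\ge2$, then $(q-1)A\le(1-\eta)\sqrt{2\log n}$, and the variance is $O(n^{-\eta})$. In each case it tends to zero. The conditional means were evaluated above. □

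**THEOREM 2.2.** *Let $\mu=0$ and let $\sigma$ be a known constant. If $\lambda<\lambda^*$, the total variation distance between the laws of the data under the null and under (P) tends to zero.*

*Proof.* See Appendix B. □

We now define the tests. Let $T_1<T_2<\dots$ be the times at which $Y$ changes, and let $N$ be their number up to time $n$. Let $N_k$ count the changes that have a long spell on both sides:

$$N_k=\#\{j:\ T_{j+1}-T_j\ge k,\ \ T_{j+2}-T_{j+1}\ge k,\ \ T_{j+1}+k\le n\}.$$

Let $\theta_k$ be the limit, as $j\to\infty$, of the probability that the $j$th and $(j+1)$th runs of equal sign of a centered Gaussian random walk both have length at least $k$. Appendix C shows that the limit exists. It does not depend on the variance of the walk.

Put $\beta=\max(\alpha_n,n^{-1/2})$, $l=\lceil n\beta\rceil$ and $m=\lceil\beta^{-1/2}\rceil$. For $i>lm$ let

$$\hat\sigma_i^2=\frac n{lm}\sum_{j=1}^m\big(Y_{i-1-(j-1)l}-Y_{i-1-jl}\big)^2 .$$

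We use four rejection rules.

- **(R1)** $|Y_i-Y_{i-1}|-\alpha_n>(1+1/\ell)\hat\sigma_iu_n$ for some $i>lm$.
- **(R2)** $N_k\ge1$ for $k=\lceil\sqrt{nA}\rceil$.
- **(R3)** $N_k-\theta_kN>e^\ell(1+\sqrt{M/k})$ for some power of two $k\in[2,A^2/\ell^3]$.
- **(R4)** For some $j$ with $T_j>lm$, the changes at $T_j$ and $T_{j+1}$ have the same sign, $\hat\sigma_{T_j}^2(T_{j+1}-T_j)\le t^*$, and the next spell contains at least $k^*$ observations. Here $t^*=A^2/(2\log G+2\ell)$ and $k^*=\lceil A^2/\ell^7\rceil$.

These rules explain (2). Under the null, $N_k$ is of order $M/k$. Jumps add about $LJ/A$ to it when $k\approx J^2$. Comparing this with $1+\sqrt{M/k}$ gives the first line of (2). For $k\approx A^2$ the null count is of order $G$, which equals one at $\alpha_n=n^{-1/6}$.

Finally, a jump of $\kappa$ ticks shortens the distance needed to traverse a cell by the factor $1-\kappa$, and (R4) exploits this. The resulting factor $\min\{\frac12,(1-\kappa)^2\}$ has the same form as the boundary for sparse variance inflation in Cai, Jeng and Jin (2011).

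## 3. CRITICAL VALUES AND POWER OF THE TESTS

By stopping, we may assume that $\mu$, $\log\sigma$ and the coefficients of $\log\sigma$ are bounded. By Girsanov's theorem we may then assume $\mu=0$. The change of measure does not depend on $n$, so it preserves convergence in probability. All lemmas are stated under this reduction. We extend the processes beyond the sample with $\sigma$ frozen, and in the proofs we index $\sigma$ by the new time unit.

Let $S^c$ be the continuous part of $S$. The exponential martingale inequality gives, w.o.p.,

$$|S^c_t-S^c_s|\le\ell\sqrt{1+t-s},\qquad |\sigma_t-\sigma_s|\le\ell\sqrt{\frac{1+t-s}n},\qquad |S^c_t-S^c_s-\sigma_s(B_t-B_s)|\le\frac{\ell^3(t-s)}{\sqrt n}. \tag{4}$$

Here $s\le t\le 2n$, with integer times in the last bound. The same holds conditionally, for the $2n$ steps after any stopping time.

If $\alpha_n\le n^{-\eta}$, then, for a smaller $\eta$,

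$$\max_i|\hat\sigma_i/\sigma_i-1|\le n^{-\eta}\quad\text{w.o.p.}, \tag{5}$$

both under the null and under (P) with $\lambda<2b$. To see this, consider an $l$-step increment of $S$ divided by $\sqrt l$. Rounding changes it by at most $\sqrt\beta$. Freezing $\sigma$ over the window changes it by at most $\ell^C\beta^{1/4}$. The jumps change it by at most $\ell^C(\sqrt V+\sqrt\beta)$, by Bernstein's inequality. What remains is an average of $m$ squared normal variables.

**LEMMA 3.1.** *(i) Under the null, if $A\to\infty$, then $EN_k\le CM/k$.*

*(ii) Let $\alpha_n=n^{-a}$ with $0<a<1/2$, and let $2\le k\le A^2/\ell^3$. Under the null,*
$$E|N_k-\theta_kN|\le\ell^C\big(1+\sqrt{M/k}\big).$$

*(iii) Under (P) with $\lambda<2b$, let $2\le k\le J^2/\ell^3$. Let $N_k^*$ count the indices $j$ in $N_k$ with $d(S_{T_{j+1}})\ge J/4$. Then*
$$E(\theta_kN+N_k^*-N_k)_+\le\ell^C\big(1+\sqrt{M/k}+VM/k\big).$$

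*Proof.* See Appendix C. □

**THEOREM 3.2.** *Use (R1) in the fine and intermediate regimes, and (R2) in the coarse regime. Under (1) the rejection probability tends to zero. Under (S) it is at least $E\int_0^1\pi(\sigma_t)\,dt-o(1)$.*

Rejecting in addition with independent probability $\gamma$ attains the bound of Theorem 2.1 at every size $\gamma$.

*Proof. Size.* The left side of (R1) is at most $|X_{i/n}-X_{(i-1)/n}|$. Also $\max_i|\xi_i|\le\sqrt{2\log n}$ with probability tending to one. So (4) and (5) give the claim along those $n$ with $\alpha_n\le n^{-1/4}$. Along the other $n$, w.o.p. no move exceeds one tick, and (R1) does not reject. For (R2), Lemma 3.1(i) bounds the size by $C\sqrt G\to0$.

*Power.* Let the jump fall in step $i$. Then $i>lm$ with probability tending to one, and $\hat\sigma_i$ is unaffected by the jump. In the fine regime the left side of (R1) is $c_n+o_P(u_n)$, which gives the claim.

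In the other regimes, apply Lemma A.1(b) on subintervals of time and approximate $\sigma^{-2}$ by step functions. This shows that, given the continuous path, the law of $(\tau,\ S_{i-1}/A \bmod 1)$ converges in probability to the uniform law on the unit square. Hence, given $\tau$ in the limit, step $i$ moves more than $q$ ticks with probability $\min\{1,(\kappa-q)_+\}$.

In the intermediate regime, a move of more than $q=\lfloor\rho\sigma_i\rfloor+1$ ticks triggers (R1) with probability tending to one. This follows from (5) if $\alpha_n\le n^{-1/4}$. Otherwise it follows from $\hat\sigma_i\le C\ell$, which holds by (4).

In the coarse regime $k=o(A^2)$. So with probability tending to one, $S_{i-1}$ and $S_i$ are much farther than $\sqrt k$ from the grid, and an earlier price change has occurred. Any move in step $i$ is then counted by $N_k$. □

**THEOREM 3.3.** *Let $\alpha_n=n^{-a}$ with $0<a<1/2$. Reject if (R3) holds, or if $a>1/6$ and (R4) holds. Under (1) the rejection probability tends to zero. Under (P) with $\lambda^*<\lambda<2b$ it tends to one. The test does not depend on $b$, $\kappa$ or $\lambda$.*

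The condition $\lambda<2b$ says that the quadratic variation $V$ of the jumps vanishes. The range is never empty.

*Proof. Size of (R3).* By Lemma 3.1(ii), Markov's inequality and a union bound, the size is at most $\ell^Ce^{-\ell}\to0$.

*Size of (R4).* Put $w=A/\ell^2$. Consider the successive stopping times at which $S$ has moved by $w$. Their expected number is at most $Cn/w^2$.

By (4) and (5), w.o.p. each fast spell in (R4) contains one of these times, after which $S$ moves by $A-3w$ while accumulating quadratic variation at most $t^*(1+n^{-\eta})$. Such a move has conditional probability at most $CG^{-1}e^{-\ell}$.

The fast spell ends within $C\ell$ of the grid. By Lemma A.2(a), the next spell reaches length $k^*$ with conditional probability at most $\ell^C/A$. So the size is at most $\ell^C(n/A^3)G^{-1}e^{-\ell}+o(1)\to0$.

*Power of (R3).* Suppose $\lambda>\max\{2b-\frac a2-\frac14,\,b-a\}$. This says that

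$$LJ/A\ge n^\eta\big(1+\sqrt M/J\big). \tag{6}$$

Let $k$ be the largest power of two not exceeding $J^2/\ell^3$. Consider the upward jumps that start between $J/3$ and $2J/3$ below a grid point. By Lemma A.1, the compensator of their count is of exact order $LJ/A$ with probability tending to one. The same is therefore true of the count.

Discard those that have another jump within $k+2$ steps. By (4), w.o.p. each discarded jump belongs to a pair of consecutive jumps, at most $k+2$ steps apart, of which the first starts within $3J$ of the grid. By Lemma A.1(a), the expected number of such pairs is at most $C\varepsilon k\,LJ/A=o(LJ/A)$.

Each remaining jump crosses the grid, and starts and ends at distance at least $J/3$ from it. By (4), all but a bounded number of them are counted in $N_k^*$. Hence $N^*_k\ge cLJ/A$ with probability tending to one. Since $VM/k\le2\ell^3L/A$, Lemma 3.1(iii) and (6) show that (R3) rejects.

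*Power of (R4).* The remaining case is $b=a>1/6$ with $L\ge n^\eta G^{(1-\kappa)^2}$. Cut $[n/2,n]$ into blocks of length $2A^2$. In each block consider the following three events. The first two refer to the continuation of $S$ without jumps from the start of the block.

1. Within $A^2$ steps, the path hits a point $g-w$ with $g$ on the grid.
2. It then reaches $g+A-J+w$, for the first time at $s$, while accumulating quadratic variation at most $t^*(1-1/\ell)$.
3. The block contains exactly one jump, which is upward and falls in $[s+1,s+k^*]$.

Represent the continuous part as a time-changed Brownian motion. The successive conditional probabilities are then at least $c$, $\ n^{-o(1)}G^{-(1-\kappa)^2}$ and $c\varepsilon k^*$. Their product, times the number of blocks, is at least $n^{-o(1)}LG^{-(1-\kappa)^2}\to\infty$. So with probability tending to one, all three events occur in some block.

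In that block the spell ended by the jump lies in $[g,g+A)$. By (4), it was entered from below after the visit to $g-w$. Since $k^*=o(t^*/\ell)$, (4) and (5) show that it is fast in the sense of (R4). Since $\ell\sqrt{k^*}=o(w)$, the path then stays in the next cell for $k^*$ steps. So (R4) rejects. □

## 4. POWER OF THE COMPETING TESTS

Let $\alpha_n=n^{-a}$ with $0<a<1/2$. Then $N=O_P(n/A)$, so some completed spells are polynomially long. The ratio statistic of Lee and Ploberger (2009), with a window of order $\log n$, is therefore infinite under the null with probability tending to one.

The usual remedy is to sample so sparsely that a typical return is large compared with the tick. This loses a power of $n$, whichever test is then applied.

**PROPOSITION 4.1.** *Let $\mu=0$ and let $\sigma$ be a known constant. Suppose a test uses only a regular subsample with spacing at least $\alpha_n^2(\log n)^5$ in the original time unit. If $\lambda<2b-a$, its power against (P) exceeds its size by $o(1)$, even if the subsample is unrounded.*

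*Proof.* The spacing is at least $J^2\ell^7$ steps. By the computation in Step 3 of Appendix B, each increment contributes at most $CV^2$, plus a negligible term, to the squared Hellinger distance. There are at most $\alpha_n^{-2}$ increments, and $V/\alpha_n\to0$. □

We always have $2b-a>\lambda^*$. For example, take $\alpha_n=n^{-1/4}$ and jumps of half a tick. Sparse sampling then needs at least $n^{1/4-o(1)}$ jumps, while Theorem 3.3 needs only $n^{1/16+o(1)}$.

## APPENDIX A. OCCUPATION TIMES, SPELLS AND THE KILLED WALK

Here $A\to\infty$ and the reduction of Section 3 is in force. We work under the null, or under (P) with $V\le1$.

**LEMMA A.1.** *Let $I$ be an arc of length $w$ in $\mathbb R/A\mathbb Z$, and let $0\le s\le t\le2n$. Then*

*(a) $E\int_s^t1_I(S_v)\,dv\le Cnw/A$;*

*(b) $E\big|\int_s^t(1_I(S_v)-w/A)\,\sigma_v^2\,dv\big|\le C(V+\alpha_n)\,nw/A$;*

*(c) $EN\le CM$.*

*Proof.* Let $F$ be $A$-periodic with $F''=1_I-w/A$, $|F'|\le w$ and $|F|\le wA$. By Itô's formula,

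$$\int_s^t\Big(\sigma_v^2F''(S_v)+\varepsilon\int_{-J}^J(J-|z|)F''(S_v+z)\,dz\Big)dv$$

equals $2F(S_t)-2F(S_s)$ plus a martingale of $L^2$ norm at most $Cw\sqrt n$. Its $L^1$ norm is therefore at most $C\alpha_nnw/A$. The inner term is at least $-Vw/A$, which gives (a). Applying (a) to the translates of $I$ bounds the contribution of that term by $CVnw/A$. This gives (b).

A price change requires either a visit to the grid or a jump from within distance $J$ of it. After a visit, the expected time spent within distance one of the grid during the next time unit is at least $c$. So (a) gives $EN\le C(1+\varepsilon J)n/A\le CM$. □

**LEMMA A.2.** *Start at an integer stopping time, at distance $y$ from the grid, and condition on the past. Let $T$ be the time until the next price change.*

*(a) Without jumps, $E\min(T,k)\le C(1+y)\sqrt k$. The distance to the grid at that change has mean at most $C$.*

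*(b) For $w\ge1$, the expected number of steps before $T$ spent within distance $w$ of the grid is at most $Cw^2$.*

*The same bounds hold when the cell is a half-line.*

*Proof.* An increment of $S^c$ over time $t$ has mean zero, variance at least $ct$ and fourth moment at most $Ct^2$. So it exceeds $c\sqrt t$ in either prescribed direction with probability at least $c$. The jumps are symmetric and independent of $S^c$. Hence, from within distance $w$ of the grid, a change occurs in the next $Cw^2$ steps with probability at least $c$. This proves (b).

For (a), wait until the path hits the grid, at time $s$ say, and call $[s,\lceil s\rceil+1]$ a trial. Then repeat. The price change occurs during a trial, and each trial produces it with conditional probability at least $c$. So the expected number of trials is bounded.

The largest displacement within a trial has bounded conditional mean. Summing over the trials proves the second claim. By time change, the time $T'$ needed to hit the grid from distance $y$ satisfies $P(T'>t)\le Cy/\sqrt t$. Hence $E\min(T',k)\le Cy\sqrt k$. Summing over the waiting periods and the trials proves the first claim. □

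**LEMMA A.3.** *Inequality (3) holds. If $1\le t\le4A^2$ and $|x-y|\le\ell\sqrt t$, then also*

$$p_t(x,y)\le C\ell^2h_t(x)\phi_t(x-y). \tag{7}$$

*Proof.* The ratio $p_t(x,y)/\phi_t(x-y)$ is the probability that a Brownian bridge from $x$ to $y$ lies in the cell at all integer times.

For (3), suppose first that $d(x),d(y)\ge1$, and put $r=\sqrt t/10\le A/5$. With probability at least $c$, the values at times $t/3$ and $2t/3$ lie in the cell, at distance at least $r$ from its ends. Condition on them. A piece of the bridge with two such endpoints stays within $r$ of its chord with probability at least $c$.

A piece starting at distance $d(x)<r$ from one end avoids that end with probability at least $1-e^{-6d(x)r/t}\ge ch_t(x)$. Given this, its distance from that end is a Bessel(3) bridge. This is a mixture of norms of three-dimensional Brownian bridges whose endpoints have norm at most $A-r$. So the piece avoids the other end with probability at least $c$. The piece ending at $y$ is treated alike.

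If $d(x)<1$ and $t\ge2$, the first step of the bridge lands in the cell, at distance at least one from its ends, with probability at least $c$. The same applies at $y$, and the case $t=1$ is trivial. This proves (3).

For (7), let $s=\lfloor t/\ell^4\rfloor$. The case $s=0$ is trivial. Relative to the free walk, the first $s$ steps of the bridge have density at most $C\exp((y-x)B_s/t)$. This is bounded on $\{|B_s|\le\ell\sqrt s\}$, and its integral over the complement is negligible. By Lemma A.2(a), the free walk survives $s$ steps with probability at most $Ch_s(x)\le C\ell^2h_t(x)$. □

## APPENDIX B. THE PROOF OF THEOREM 2.2

Rescale so that $\sigma=1$. Since $\lambda<\lambda^*$, we have $V\le n^{-\eta}$. Put $t_0=\lceil J^2\rceil$, and let

$$r=1\ \text{ if } b>a,\qquad r=\max\{1,(1-\kappa)^{-2}-1\}\ \text{ if } b=a.$$

**Step 1: additional information.** We reveal the latent price at certain times, chosen so that none is close to a jump.

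Cut time into slots of length $2t_0+4$, and flag each slot independently with probability $1/2$. Under the alternative, couple the flags to the jumps so that every slot containing a jump is flagged. This is possible because a slot contains a jump with probability $O(V)$. For the same reason we may remove the jumps from the first slot and leave it unflagged.

The flags have the same law under both hypotheses. We reveal them and condition on them. We may assume that no run of flagged slots before time $2n$ is longer than $\ell^2$.

Call time $0$, and the midpoints of the later unflagged slots, *anchors*. Starting at $0$, divide time into *stages*. A stage that starts at distance $d$ from the grid ends at the first later anchor that is at least $d^2/\ell^3$ steps away. Continue until time $n$ is covered. Reveal $S$ at the endpoints of the stages, and $Y$ throughout them.

Put $D=\max(d,J)$. A stage lasts at least $D^2/\ell^3$ steps. Under the null, w.o.p. the path is within $2D$ of the grid during that many initial steps. By Lemma A.1(a), the expected number of stages with $D\in[D_0,2D_0]$ is at most $C\ell^3n/(AD_0)$. Summing over dyadic $D_0\ge J$ gives, under the null,

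$$E(\text{number of stages})\le C\ell^3\,\frac n{AJ}. \tag{8}$$

**Step 2: reduction to one stage.** Let $P$ and $Q$ be the null and alternative laws of what is observed in a stage, given the past. Put $\mathcal H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We will show that, uniformly in the starting point,

$$\mathcal H^2\le n^{o(1)}\,V\min(1,VJ)^{1/r}. \tag{9}$$

By (8), the null expectation of the sum of $\mathcal H^2$ over the stages is then at most

$$n^{o(1)}\,\frac{LJ}A\,\min\Big(1,\frac{LJ^3}n\Big)^{1/r}.$$

For $b>a$ this is $n^{o(1)}\min\{n^{\lambda-b+a},\,n^{2\lambda-4b+a+1/2}\}$. For $b=a$ it is $n^{o(1)}L\min(1,L/G)^{1/r}$, and $1/(1+r)=\min\{\frac12,(1-\kappa)^2\}$. In both cases it tends to zero when $\lambda<\lambda^*$.

Let $Z_j$ be the likelihood ratio of stage $j$. Under the null, $\sqrt{Z_j}-1$ has conditional mean $-\mathcal H_j^2/2$ and conditional second moment $\mathcal H_j^2$. Hence $\sum_j(\sqrt{Z_j}-1)$ and $\sum_j(\sqrt{Z_j}-1)^2$ tend to zero in probability. So $\prod_jZ_j\to1$ in probability, which gives the theorem.

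It remains to prove (9). Let $\Delta$ be the length of the stage.

**Step 3: stages with $d>J\ell^5$.** Here $J^2\ell^7\le\Delta\le2d^2/\ell^3$. W.o.p. the stage contains at most $C\varepsilon\Delta+\ell^2$ jumps. By Hoeffding's inequality, w.o.p. all their partial sums are at most $\sqrt\Delta$ in absolute value. So under both laws, w.o.p. the price does not change, and only the final value of $S$ is informative.

Let $\Sigma$ be the sum of the jumps, replaced by zero if $|\Sigma|>\sqrt\Delta$. Let $\Sigma'$ be an independent copy. By symmetry, the $\chi^2$ divergence of the law of $B_\Delta+\Sigma$ from that of $B_\Delta$ is

$$E\cosh(\Sigma\Sigma'/\Delta)-1\le(E\Sigma^2)^2/\Delta^2\le CV^2 .$$

This implies (9) for such stages.

**Step 4: the likelihood ratio of one jump.** Let $Q_i$ be the law of the stage with a single jump, in step $i$ of a flagged slot. We take the jump to be $+J$; the other sign is symmetric. The window $[i-2-t_0,\,i+1+t_0]$ lies in the stage. Let $\Omega_i$ be the event that $|B_u-B_v|\le\ell\sqrt{|u-v|}$ for all integers $u,v$ in the window. It holds w.o.p.

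Write $\bar t=t\vee1$, and define

$$\mathcal E^-=\max_{0\le t\le t_0}\frac{(B_{i-1}-B_{i-1-t})^2\vee\xi_{i-1-t}^2}{2\bar t},\qquad \mathcal E^+=\max_{0\le t\le t_0}\frac{(B_{i+t}-B_i)^2\vee\xi_{i+t+1}^2}{2\bar t}.$$

These are independent, and $\mathcal E=\mathcal E^-+\mathcal E^+\le\ell^2$ on $\Omega_i$. Apply the Gaussian maximal inequality on geometric ranges of $t$ with ratio $1+\ell^{-2}$, and a union bound to the $\xi$ terms. This gives

$$Q_i(\mathcal E\ge v)\le\ell^Ce^{-v},\qquad 0\le v\le\ell^2. \tag{10}$$

Let $t,t'\in[0,t_0]$ be the largest integers with $Y_{i-1-t}=\dots=Y_{i-1}$ and $Y_i=\dots=Y_{i+t'}$. Put $s=t+t'+1$. Let $w_i=1$ if $Y_i=Y_{i-1}$, and $w_i=s$ otherwise. For integer $v$, let $Q_{i,v}$ be the law of the observations under $Q_i$ restricted to $\Omega_i\cap\{v\le\mathcal E<v+1\}$. We claim that

$$\frac{dQ_{i,v}}{dP}\le e^{C\ell}\,J\,w_i\,e^{rv}. \tag{11}$$

Write $y=S_{i-1-t}$, $x=S_{i-1}$, $x'=S_i$ and $y'=S_{i+t'}$. Fix the data, and integrate out the latent values strictly between times $i-1-t$ and $i+t'$. The two densities then differ only through the factors

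$$F_0=\iint p_t(y,x)\phi_1(x'-x)p_{t'}(x',y')\,dx\,dx',\qquad F_1\le\iint p_t(y,x)\phi_1(x'-x-J)p_{t'}(x',y')\,dx\,dx'.$$

Here $p_0$ is the identity, and the second integral is restricted to values allowed by $\Omega_i$. It suffices to bound $F_1/F_0$ at configurations that come from some path in $\Omega_i\cap\{\mathcal E<v+1\}$. Fix such a path. If $t<t_0$, the step into $y$ changed the price, so $d(y)\le|\xi_{i-1-t}|\le\ell$. Likewise $d(y')\le|\xi_{i+t'+1}|\le\ell$ if $t'<t_0$.

*Case 1: $Y_i=Y_{i-1}$.* Put $z=y'-y$. Here $F_0=p_s(y,y')$. Apply (3) to $F_0$, and apply (7) at $y$ and at $y'$. Since $h_t(y)h_{t'}(y')\le\sqrt{3s}\,h_s(y)h_s(y')$, we get

$$F_1/F_0\le C\ell^4\sqrt s\,e^{\Theta},\qquad \Theta=\frac{z^2-(z-J)^2}{2s}.$$

Also $|z-J|\le\ell\sqrt s$. There are three possibilities.

- If $t=t_0$ or $t'=t_0$, then $s\ge J^2$, so $\Theta\le C\ell$.
- If $y$ and $y'$ are within $\ell$ of the same end of the cell, then $|z|\le\ell$. This forces $s\ge\ell^2$, so $\Theta\le1$.
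- If they are within $\ell$ of opposite ends, then $|z|\ge A-2\ell$. Since $|z|\le C\ell J$, this requires $b=a$. Then $|z-J|\ge(1-\kappa-n^{-\eta})|z|$, so $\Theta\le(r+n^{-\eta})(z-J)^2/(2s)$. Moreover $z-J=(x-y)+(y'-x')+O(\ell)$. The Cauchy–Schwarz inequality now gives $\Theta\le r\mathcal E+1$.

Since $\sqrt s\le CJ$, (11) follows in this case.

*Case 2: $Y_i\ne Y_{i-1}$.* Put $J'=J+\ell<A$. The step crosses exactly one grid point $g$, and $x,x'$ are within $J'$ of $g$. We cannot have $t=t'=0$, since a step of size $J+O(\ell)$ cannot both start and end within $\ell$ of the grid.

Put $z=|y-g|$ and $z'=|y'-g|$. In $F_0$, restrict $x$ and $x'$ to within distance one of $g$, and use (3). If $t=0$, keep $x=y$ instead, noting that then $z\le\ell$; proceed likewise if $t'=0$. This gives

$$F_0\ge e^{-C\ell}\,\frac{h_t(y)h_{t'}(y')}{\bar t\,\bar t'}\exp\Big(-\frac{z^2}{2\bar t}-\frac{z'^2}{2\bar t'}\Big).$$

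In $F_1$ use (7). Bound the Gaussian density on the longer side by its supremum, and the integral on the shorter side by a Gaussian tail. This gives

$$F_1\le C\ell^4\,\frac{h_t(y)h_{t'}(y')}{\sqrt s}\exp\Big(-\frac{(z-J')_+^2}{2\bar t}-\frac{(z'-J')_+^2}{2\bar t'}\Big).$$

Hence $F_1/F_0\le e^{C\ell}s^{3/2}e^{\Theta+\Theta'}$, where $\Theta=(z^2-(z-J')_+^2)/(2\bar t)$ and $\Theta'$ is defined likewise. Again there are three possibilities.

- If $t=t_0$, then $\Theta\le C\ell$, because $z\le C\ell J$.
- If $t<t_0$ and $z\le\ell$, then $z=d(y)\le|\xi_{i-1-t}|$, so $\Theta\le\mathcal E^-$.
- If $t<t_0$ and $z\ge A-\ell$, then $b=a$ and $(1-\kappa-n^{-\eta})z\le z-J'\le|x-y|$. So $\Theta\le r\mathcal E^-+1$.

The same bounds hold for $\Theta'$ with $\mathcal E^+$. Since $s^{3/2}\le CJw_i$, this proves (11).

**Step 5: stages with $d\le J\ell^5$.** Here $\Delta\le CJ^2\ell^7$, so $\varepsilon\Delta\le n^{o(1)}V$. Given the flags, the probability of any jump is $O(\varepsilon\Delta)$, and that of two or more is $O(\varepsilon^2\Delta^2)$. The probability of exactly one jump, in step $i$, is $O(\varepsilon)$. Therefore

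$$\frac{dQ}{dP}-1=f'+f''+\sum_{0\le v\le\ell^2}f_v .$$

Here $f'$ is a constant with $|f'|\le n^{o(1)}V$. The term $f''\ge0$ has $E_Pf''\le n^{o(1)}V^2$, and it also absorbs the complements of the $\Omega_i$. The term $f_v$ is the sum of the densities $dQ_{i,v}/dP$, over $i$ and over both signs, with weights $O(\varepsilon)$.

Each spell is adjacent to at most two price changes, so $\sum_iw_i\le C\Delta$ for all data. Hence (10) and (11) give

$$E_Pf_v\le n^{o(1)}Ve^{-v},\qquad 0\le f_v\le n^{o(1)}VJe^{rv}.$$

Put $\omega(f)=\min(|f|,f^2)$. Since $r\ge1$,

$$E_P\,\omega(f_v)\le n^{o(1)}Ve^{-v}\min(1,VJe^{rv})\le n^{o(1)}V\min(1,VJ)^{1/r}.$$

The terms $f'$ and $f''$ contribute at most $n^{o(1)}V^2$. Finally, $\mathcal H^2\le E_P\,\omega(dQ/dP-1)$, and $\omega(\sum_{j\le m}x_j)\le m^2\sum_{j\le m}\omega(x_j)$. There are $O(\ell^2)$ terms, so (9) follows. □

## APPENDIX C. THE PROOF OF LEMMA 3.1

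Put $T_0=0$ and $\chi_j=1\{T_{j+1}-T_j\ge k\}$. Then $0\le\sum_{1\le j\le N}\chi_j\chi_{j+1}-N_k\le2$.

**Part (i).** The two claims of Lemma A.2(a) together give $E(\chi_j\mid\mathcal F_{T_{j-1}})\le Ck^{-1/2}$. On $\{\chi_j=1\}$ they also give $E(\chi_{j+1}\mid\mathcal F_{T_j+k-1})\le Ck^{-1/2}$. Sum over the $j$ with $T_{j-1}\le n$, and use Lemma A.1(c).

**Parts (ii) and (iii).** We compare the spells with the runs of a Gaussian random walk.

*The Gaussian walk.* For $y\ge0$, let $T$ be the first integer time with $y+B_T<0$. For bounded $f$ on $[0,\infty)$ put

$$Hf(y)=Ef(|y+B_T|),\qquad Rf(y)=E\big[f(y+B_{k-1});\,T\ge k\big],\qquad \|f\|=\|f\|_\infty+\mathrm{Lip}(f).$$

Let $\tilde f$ equal $Hf$ on $[0,\infty)$ and $f(-\,\cdot)$ on $(-\infty,0)$. Then $Hf=\phi_1*\tilde f$ on $[0,\infty)$, so $\|Hf\|\le C\|f\|_\infty$.

We use the exponential renewal theorem (Stone 1965; Asmussen 2003, Section VII.2). It states that if an interarrival law has a density and an exponential moment, then the overshoot over level $y$ converges in total variation exponentially fast. Applied to the ladder heights of $B$, it gives

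$$|Hf(y)-Hf(\infty)|\le Ce^{-cy}\|f\|_\infty. \tag{12}$$

Conditioning on the position before exit shows that the overshoot exceeds $z$ with probability at most $e^{-z^2/2}$. So from any $y$, the walk visits $[0,2]$ before $T$ with probability at least $1/2$. Hence $H(y,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[0,1]$. By Doeblin's theorem, $H$ has an invariant law $\nu$, and $\|H^jf-\nu f\|\le Ce^{-cj}\|f\|$. In particular $\theta_k$ exists and equals $\nu(RHR1)$.

Let $\psi$ equal one on $[0,\ell^2]$, vanish beyond $\ell^2+1$, and be linear in between. Lemma A.2(a) and the smoothing by the first Gaussian step give

$$\|\psi Rf\|\le\ell^Ck^{-1/2}\|f\|_\infty. \tag{13}$$

Put $U_i=d(S_i)/\sigma_i$, $o_j=U_{T_j}$ and $\delta=\sqrt{k/n}+V$.

*First comparison.* Let $i$ be an integer stopping time, and let $o$ be the value of $U$ at the next price change. Then

$$\big|E(f(o)\mid\mathcal F_i)-Hf(U_i)\big|\le\ell^C\delta\,\|f\|. \tag{14}$$

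To prove this, consider the process that equals $Hf(U)$ before the change and $f(o)$ afterwards. We add up the conditional means of its increments.

If $U\le\ell^3$ and no jump occurs, (4) shows that the signed normalized distance to the boundary moves by $\pm\xi+O(\ell^C/\sqrt n)$, w.o.p. The function $\tilde f$ is Lipschitz apart from one discontinuity, and $\phi_1*\tilde f=Hf$. So such a step contributes at most $\ell^C\|f\|/\sqrt n$. If $U>\ell^3$ and no jump occurs, the contribution is negligible by (12).

W.o.p. a step contains at most $\ell^2$ jumps. So jumps contribute $O(\varepsilon\|f\|)$ when $d(S)\le\ell^3J$, and a negligible amount otherwise. Lemma A.2(b), applied with $w=C\ell^3$, $w=\ell^3J$ and $w=A$, now gives (14).

*Second comparison.* Let $F=Hf$; this includes $F=1$. On $\{o_j\le\ell^2+1\}$,

$$\big|E(\chi_jF(U_{T_j+k-1})\mid\mathcal F_{T_j})-RF(o_j)\big|\le\ell^C\delta\,k^{-1/2}\|f\|_\infty. \tag{15}$$

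First remove the jumps after $T_j$. By Lemma A.2(a), this changes the variable with probability at most $\ell^C\varepsilon\sqrt k\le\ell^CVk^{-1/2}$.

Restart $B$ at $T_j$, with the appropriate sign. Since $k\le A^2/\ell^3$, w.o.p. the path stays within $A/2$ of the nearest boundary for $k$ steps. By (4), its signed normalized distance from that boundary after $i$ steps is within $i\vartheta$ of $o_j+B_i$, where $\vartheta=\ell^C/\sqrt n$.

Let $\chi^-,\chi^0,\chi^+$ indicate that $o_j+B$ survives $k-1$ steps with added drift $-\vartheta$, $0$, $\vartheta$ respectively. Then $\chi^-\le\chi_j\le\chi^+$ w.o.p. The Cameron–Martin densities of these drifts are $1+O(\ell\vartheta\sqrt k)$ w.o.p., and $E\chi^0\le\ell^Ck^{-1/2}$. Hence $E(\chi^+-\chi^-)\le\ell^C\vartheta$, and we may replace $\chi_j$ by $\chi^0$.

It remains to replace $U_{T_j+k-1}$ by $o_j+B_{k-1}$. This changes $F$ by at most $C\min(1,k\vartheta)\|f\|_\infty$. By (12), the change is negligible unless $o_j+B_{k-1}\le k\vartheta+\ell^2$. Requiring survival only for the first half of the steps shows that, on $\{\chi^0=1\}$, this variable has density at most $\ell^C/k$. So the expected error is at most

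$$\ell^Ck^{-1}(1+k\vartheta)\min(1,k\vartheta)\|f\|_\infty\le\ell^C\vartheta\|f\|_\infty.$$

Since $\vartheta\le\ell^C\delta k^{-1/2}$, (15) follows.

*Conclusion.* Put $\zeta_j=\psi(o_j)\chi_j$, $f=\psi R1$ and $g=\psi RHf$. By (13), $\|f\|\le\ell^Ck^{-1/2}$ and $\|g\|\le\ell^C/k$. By the tail bound for the overshoot, $\nu g-\theta_k$ is negligible.

Apply (15) at time $T_{j+1}$, then (14) at time $T_j+k-1$, and then (15) at time $T_j$. Since $E(\zeta_j\mid\mathcal F_{T_j})\le\ell^Ck^{-1/2}$, this yields

$$E(\zeta_j\zeta_{j+1}\mid\mathcal F_{T_j})=g(o_j)+O(\ell^C\delta/k).$$

The function $\Gamma=\sum_{i\ge0}(H^ig-\nu g)$ satisfies $\|\Gamma\|\le\ell^C/k$ and $\Gamma-H\Gamma=g-\nu g$. By (14),

$$g(o_j)-\nu g=\Gamma(o_j)-E(\Gamma(o_{j+1})\mid\mathcal F_{T_j})+O(\ell^C\delta/k).$$

Sum over the $j$ with $T_j\le n$. The centered variables $\zeta_j\zeta_{j+1}$ form martingale differences along even $j$ and along odd $j$. The $\Gamma$ terms give a telescoping sum and a further martingale. Since $EN\le CM$, each of these martingales has second moment at most $\ell^CM/k$. Therefore

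$$E\Big|\sum_{j\le N}\zeta_j\zeta_{j+1}-\theta_kN\Big|\le\ell^C\big(1+\sqrt{M/k}+\delta M/k\big)\le\ell^C\big(1+\sqrt{M/k}+VM/k\big),$$

where the last step uses $M\le n$.

Under the null, w.o.p. $\zeta_j=\chi_j$ for all $j\le N$. This gives (ii). Under (P), every index counted in $N_k^*$ has $\zeta_{j+1}=0$. Hence $N_k\ge N_k^*+\sum_{j\le N}\zeta_j\zeta_{j+1}-2$, which gives (iii). □
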